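# Identifying Welfare Effects from a Single Price Lottery in a Nonparametric Index Model of Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subsidy lottery reveals demand at two price vectors, which ordinarily only bounds the willingness to pay for the subsidy. We show that it can reveal much more when it is observed across sites or covariate cells whose utilities differ by an unknown additive index. Suppose that there are at least four alternatives, that utility differences have smooth positive densities, and that the index ranges over a connected open set. A rank condition on the observed shares then identifies the index up to location and scale, with no functional form for the effect of price. This has two consequences. The first allows heterogeneous, nonlinear utility of money that is separable from and independent of tastes. If the index has full support, the subsidy lowers each price to zero or to another listed price, and a deconvolution condition holds, then the sharp bounds on average willingness to pay are no wider than the largest gap between listed prices, zero included. The second concerns quasilinear utility, where average willingness to pay is point identified as soon as the ranges of shares in the two arms overlap. The rank condition is generic in the taste distribution, provided in the first case that the utility cost of the lowest positive price is bounded away from zero.

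## 1 Introduction

Experiments on price subsidies often have two arms. Lottery winners are offered a voucher for schools, insurance plans or health products, and losers face list prices. A cost-benefit analysis needs the winners' willingness to pay for the offer, and this depends on demand at prices that neither group faces.

Kamat and Norris (2020) derive the bounds that such an experiment delivers in a nonparametric model of multinomial choice. For a \$7,500 school voucher, their baseline bounds on the average benefit run from \$362 to \$5,239. The familiar ways to close such a gap are to parameterize demand or to find continuous exogenous variation in prices. The first can drive the conclusions, as they document, and the second is what the experiment lacks.

This paper develops a third way. We suppose that the lottery is observed in many cells, such as sites or values of a covariate. Cells differ through an additive vector of mean utilities, which we call the index. The index is an unknown function of the cell, and the distribution of the remaining heterogeneity is unknown but common to all cells. No covariate is excluded from the utility of any alternative, and none has a known money value. Prices take only two values in the entire data set.

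Our first result is that two arms can identify the index up to location and scale (Theorem 1). It requires at least four alternatives, smooth positive densities, an index that ranges over a connected open set, and a rank condition on the data. The open set may be arbitrarily small, and price may enter utility nonseparably. Utility maximization makes the index a gradient in the winners' shares and also a gradient in the losers' shares. Either requirement alone is weak, but together they form an overdetermined system of differential equations.

Our second result converts the index into money while allowing for income effects (Theorem 2). Each individual has her own increasing utility of money, which is separable from and independent of her tastes. We assume that the index has full support, that the subsidy lowers each price to zero or to another listed price, and that a standard deconvolution condition holds. A full scholarship is the leading example. We obtain the sharp identified set for average willingness to pay, both for the actual subsidy and for every counterfactual subsidy on the same grid of prices. Its length is at most the largest gap in that grid. Differences in tuition across schools thus do the work of additional experimental arms, even though school quality is unobserved and may be related to tuition in any way.

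We then consider quasilinear utility, where full support is unnecessary (Theorem 3). Under the conditions of Theorem 1, average willingness to pay is point identified if the winners in some cell have the same shares as the losers in another. If the index is bounded and the two ranges of shares have disjoint closures, it is not. For a bounded index and a known Lipschitz bound on inverse demand, we also give a linear program whose bounds shrink to the truth under overlap as cells become dense.

The rank condition is generic in the distribution of tastes under quasilinearity. It is also generic in the setting of Theorem 2 when the utility cost of the lowest positive price is bounded away from zero (Proposition 1). With five or more alternatives and a full scholarship, it holds at almost all prices and dispersions in a logit model with a bounded, positive random price coefficient (Proposition 3). It fails in the plain logit model.

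These results concern identification and not estimation. The additive index is a substantive restriction that Kamat and Norris do not impose. It must also vary in as many dimensions as there are inside alternatives, which is far more plausible with four or five alternatives than with their seventy schools.

Section 2 presents the baseline analysis, Section 3 the quasilinear extensions, and Section 4 the logit models. Section 5 concludes. Proofs are in the Appendix.

### 1.1 Related Literature

Bhattacharya (2015, 2018) expresses willingness to pay in terms of demand along a path of prices. Kamat and Norris (2020) and Tebaldi, Torgovitsky and Yang (2023) bound welfare when that path is not observed. We keep the two-point price variation of the former and ask when unrestricted additive differences between cells close the bounds.

Nonparametric point identification in multinomial choice usually relies on continuous regressors tied to particular alternatives (Matzkin, 1993; Lewbel, 2000; Berry and Haile, 2014). Three papers are closest to ours. Allen and Rehbeck (2019) use the symmetry of cross derivatives to identify utility indices. We borrow that idea, but have none of the alternative-specific regressors on which their argument operates. Berry and Haile (2024) identify an unknown index of consumer attributes without such exclusions, using variation in demand shocks across markets, and then identify price effects with instruments. Borusyak, Chen, Hull and Lei (2026) identify price counterfactuals from rich price instruments while leaving the index determined only up to an invertible transformation. With two price vectors, welfare depends on that transformation, and Theorem 1 shows that it can only be a change of location and scale.

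Torgovitsky (2015) and D'Haultfœuille and Février (2015) obtain point identification from a binary instrument, but for a treatment that varies continuously. Here price itself is binary. Our overlap condition resembles the matching conditions of Vytlacil and Yildiz (2007) and Berry and Haile (2024). Our appeal to genericity is in the spirit of Ekeland, Heckman and Nesheim (2004).

Our key differential equation is the equation for an entropy of a system of conservation laws. It is known to be overdetermined in three or more dimensions (Friedrichs and Lax, 1971). Writing it in a frame of eigenvectors, as we do in Lemma 2, comes from that literature; see Conlon and Liu (1981) and especially Jenssen and Kogan (2012), who classify the three-dimensional case. We supply the link to choice data, the proof that uniqueness is generic among choice models, and the welfare results.

## 2 Baseline Identification Analysis

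### 2.1 Model

The alternatives are $j=0,1,\dots,n$. Individual $i$ belongs to an observed cell $W_i\in\mathcal W$ and is assigned to an arm $Z_i\in\{a,b\}$. In arm $z$ she faces prices $p^z\in\mathbf R^n$, where $0\le p^b\le p^a$ and $p^b\neq p^a$. Alternative $0$ is always free. At prices $p$ she chooses the alternative that maximizes

$$
\xi_j(W_i)+U_{ij}(Y_i-p_j), \tag{1}
$$

where $Y_i$ is income, $\xi_0=0$, and the index $\xi:\mathcal W\to\mathbf R^n$ is unknown. Within a cell, (1) is the model of Kamat and Norris. Let $\eta_i^z\in\mathbf R^n$ have entries $U_{ij}(Y_i-p_j^z)-U_{i0}(Y_i)$. Call a density on $\mathbf R^n$ *regular* if it is strictly positive and smooth and all its derivatives are integrable.

**Assumption E (Exogeneity).** $(U_i,Y_i)$ is independent of $(W_i,Z_i)$, and both arms are observed in every cell.

**Assumption B (Baseline).** Each $U_{ij}$ is continuous and strictly increasing, and $\eta_i^a$ and $\eta_i^b$ have regular densities.

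Covariates that affect choice other than through the index can be conditioned on throughout. The shares of alternatives $1,\dots,n$ in cell $w$ and arm $z$ are

$$
s^z(w)=q^z(\xi(w)),\qquad q^z=\nabla G^z,\qquad G^z(x)=E\Big[\max_{j}(x_j+\eta^z_{ij})-\max_{j}\eta^z_{ij}\Big], \tag{2}
$$

where the maxima include $j=0$, with $x_0=\eta^z_{i0}=0$. Each $q^z$ is a diffeomorphism onto an open set (Lemma 1).

### 2.2 Parameters of Interest

Consider a subsidy that lowers prices from $p$ to $p'\le p$. The willingness to pay $B_i$ is the unique solution of

$$
\max_j\{\xi_j(W_i)+U_{ij}(Y_i-p_j)\}=\max_j\{\xi_j(W_i)+U_{ij}(Y_i-p'_j-B_i)\}. \tag{3}
$$

Our main parameter is $E[B_i\mid W_i=w]$. The actual subsidy has $(p,p')=(p^a,p^b)$. We also study counterfactual demand, which determines the cost of a subsidy.

### 2.3 Identified Set

The data are the functions $s^a$ and $s^b$ on $\mathcal W$. A *structure* is an index together with a distribution of $(U_i,Y_i)$. Two structures are *equivalent* if they generate the same data. The identified set of a parameter is its range over the equivalent structures that satisfy the maintained assumptions.

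One arm says nothing about the distribution of heterogeneity, since a change in $q^z$ can be offset by a change in $\xi$. The information lies in how the arms are linked. Let

$$
D=\xi(\mathcal W),\qquad S^z=s^z(\mathcal W)=q^z(D).
$$

The winners' shares in a cell determine the losers' shares through the *switching map*

$$
\Phi=q^a\circ(q^b)^{-1}:S^b\to S^a .
$$

The sets $S^a$ and $S^b$ and the map $\Phi$ are observed.

### 2.4 Conditions on Demand

**Assumption V (Variation).** $D$ is nonempty, open and connected. Equivalently, so is $S^b$.

The rank condition concerns the curvature of $\Phi$. The Jacobian $D\Phi$ is a product of two positive definite matrices, so its eigenvalues are real. Near a point where they are distinct, choose smooth eigenvalues $\lambda_j$, eigenvectors $e_j$ and dual covectors $\ell^j$, and put

$$
c^j_{kl}=\ell^j\big(D^2\Phi(e_k,e_l)\big).
$$

Let $R$ be the matrix with $n$ columns and one row for each triple $j<k<l$. That row has entries

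$$
(\lambda_k-\lambda_l)\,c^j_{kl},\qquad(\lambda_l-\lambda_j)\,c^k_{lj},\qquad(\lambda_j-\lambda_k)\,c^l_{jk}
$$

in columns $j,k,l$, and zeros elsewhere.

When $n=3$, the matrix is a single row $r=(r_1,r_2,r_3)$, and higher derivatives are needed. Write $\partial_{e_k}$ for the derivative along $e_k$. For $j\ne k$ let

$$
\Gamma_{jk}=2\ell^j(\partial_{e_k}e_j)-\frac{c^j_{jk}}{\lambda_k-\lambda_j},\qquad \Lambda_{jk}=\frac{c^k_{jj}}{\lambda_k-\lambda_j}.
$$

Where $r_1r_2r_3\neq0$, define a one-form $\omega$ by

$$
\omega(e_k)=\sum_{j\ne k}\Big(\Gamma_{jk}-\Lambda_{jk}\frac{r_j}{r_k}\Big)-\frac{\partial_{e_k}r_k}{r_k}.
$$

**Definition N (Nondegeneracy).** $\Phi$ is *nondegenerate* at a point if its eigenvalues there are distinct and

- for $n\ge4$, the rank of $R$ is at least $n-1$;
- for $n=3$, $r_1r_2r_3\ne0$ and $d\omega\neq0$.

Rescaling the eigenvectors multiplies rows and columns of $R$ by nonzero numbers and adds an exact form to $\omega$. The definition therefore depends on $\Phi$ alone.

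**Assumption R (Rank).** $n\ge3$, and $\Phi$ is nondegenerate at Lebesgue almost every point of $S^b$.

Assumptions V and R are properties of the data. To measure welfare in money, we also restrict how money enters utility.

**Assumption M (Money).** $U_{ij}(y)=\varepsilon_{ij}+v_i(y)$ with $\varepsilon_{i0}=0$. The vector $\varepsilon_i\in\mathbf R^n$ has a regular density and is independent of $(v_i,Y_i)$.

We write

$$
C_i(t)=v_i(Y_i)-v_i(Y_i-t)
$$

for the utility cost of paying $t$, and $C_i(p)=(C_i(p_j))_{j\ge1}$. The random function $C_i$ is continuous, strictly increasing and zero at zero, but is otherwise unrestricted. A random price coefficient is the special case $C_i(t)=\gamma_it$.

The following proposition shows that Assumption R is generic within this model.

**Proposition 1.** *Let $n\ge3$ and let Assumptions E, B, V and M hold. Fix a distribution of $(v_i,Y_i)$ under which $C_i(p^a)$ and $C_i(p^b)$ have disjoint supports. There is a regular density $f^*$ with the following property. For every regular density $f$ and almost every $\theta\in(0,1)$, Assumption R holds when $\varepsilon_i$ has density $(1-\theta)f+\theta f^*$, whatever the index.*

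The supports are disjoint under quasilinear utility. They are also disjoint whenever the subsidy makes some alternative $j$ free and $C_i(p_j^a)$ is bounded away from zero.

### 2.5 Characterizing the Identified Set

#### 2.5.1 Recovering the Index

Take any equivalent structure, and let $h^z$ be the Legendre transform of its function $G^z$. Its index equals both $\nabla h^b(s^b(w))$ and $\nabla h^a(s^a(w))$. Hence $\nabla h^b=(\nabla h^a)\circ\Phi$ on $S^b$. Differentiating gives $D\Phi^{\top}D^2h^b=D\Phi^{\top}(D^2h^a)D\Phi$, which is symmetric. So $h=h^b$ solves

$$
D^2h\;D\Phi=D\Phi^{\top}D^2h. \tag{4}
$$

This is a system of $n(n-1)/2$ linear equations, with observed coefficients, for one unknown function. Assumption R leaves it only one solution, up to scale and affine terms.

**Theorem 1.** *Let Assumptions E, B, V and R hold. If an equivalent structure satisfies Assumptions E and B, then its index $\tilde\xi$ and share functions $\tilde q^z$ satisfy*

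$$
\tilde\xi=\alpha\xi+\beta,\qquad \tilde q^z(\alpha x+\beta)=q^z(x)\quad\text{for }x\in D,\ z\in\{a,b\},
$$

*for some scalar $\alpha>0$ and vector $\beta\in\mathbf R^n$.*

The theorem does not use Assumption M, or even the fact that the arms differ in price. It applies to any two groups that share an index and have regular distributions of heterogeneity.

#### 2.5.2 Recovering Willingness to Pay

Let $\mathcal T=\{0,p^a_1,\dots,p^a_n\}$ be the grid of listed prices. Write its elements as $0=t_0<\dots<t_N$, and let $d=\max_k(t_k-t_{k-1})$ be its largest gap.

Fix $p'\le p$ in $\mathcal T^n$ and define

$$
V_i=\max_j\{\xi_j(W_i)+\varepsilon_{ij}-C_i(p_j)\},\qquad \delta_{ij}=\xi_j(W_i)+\varepsilon_{ij}-V_i .
$$

If $\delta_{ij}\geq0$, then $\delta_{ij}\in[0,C_i(p_j)]$. In that case let $\underline\rho_{ij}$ be the largest $t\in\mathcal T$ with $C_i(t)\le\delta_{ij}$, and let $\bar\rho_{ij}$ be the smallest with $C_i(t)\ge\delta_{ij}$. These round the reservation price of alternative $j$ down and up to the grid. Put

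$$
\underline B_i=\max_{j:\,\delta_{ij}\ge0}(\underline\rho_{ij}-p'_j),\qquad \bar B_i=\max_{j:\,\delta_{ij}\ge0}(\bar\rho_{ij}-p'_j). \tag{5}
$$

**Theorem 2.** *Let Assumptions E, B, R and M hold with $D=\mathbf R^n$. Suppose that $p^b\in\mathcal T^n$ and that $p^b_j<p^a_j$ whenever $p^a_j>0$. Suppose also that $C_i(t_N)$ has a finite exponential moment, or that the characteristic function of $\eta^a_i$ has no zeros. Then the following hold among structures satisfying Assumptions E, B and M.*

*(i) The index and the joint distribution of $\varepsilon_i$ and $(C_i(t))_{t\in\mathcal T}$ are identified up to $(\xi,\varepsilon,C)\mapsto(\alpha\xi+\beta,\ \alpha\varepsilon-\beta,\ \alpha C)$. In particular, demand is point identified in every cell at every $p\in\mathcal T^n$.*

*(ii) For every cell $w$ and all $p'\le p$ in $\mathcal T^n$, the identified set of $E[B_i\mid W_i=w]$ is an interval with endpoints $E[\underline B_i\mid W_i=w]$ and $E[\bar B_i\mid W_i=w]$. Its length is at most $d$.*

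*(iii) If also $p'=0$, then $\mathrm{Prob}(B_i\le t\mid W_i=w)$ is point identified for every $t\in\mathcal T$.*

For intuition, take a full scholarship, $p^b=0$. Once the index is known, the winners reveal the distribution of $\varepsilon_i$ and the losers reveal that of $\varepsilon_i-C_i(p^a)$. Independence then gives the joint distribution of the utility costs of all listed prices. Only the shape of $C_i$ between listed prices remains unknown.

If the $C_i$ are further restricted to be linear, part (i) identifies the entire distribution of $B_i$. If share functions are restricted to be real analytic, the identity in Theorem 1 extends from $D$ to $\mathbf R^n$, and Assumption V can replace full support.

## 3 Extensions

### 3.1 Bounded Support under Quasilinear Utility

Without income effects, the size of the subsidy itself can fix the money scale.

**Assumption Q (Quasilinearity).** Assumption M holds with $v_i(y)=y$.

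Let $\Delta=p^a-p^b$, $G=G^a$ and $q=q^a$. Then $q^b(x)=q(x+\Delta)$. In a cell with index $x$, the average willingness to pay for a reduction of $p^a$ by $\Delta'\geq 0$ is $G(x+\Delta')-G(x)$.

**Theorem 3.** *Let Assumptions E, B, V and Q hold, and consider structures satisfying Assumptions E, B and Q.*

*(i) Suppose Assumption R holds and $S^a\cap S^b\ne\emptyset$. Then average willingness to pay for the actual subsidy is point identified in every cell. So are demand and average willingness to pay in cell $w$ under any subsidy $\Delta'\geq0$ with $\xi(w)+\Delta'\in D\cup(D+\Delta)$.*

*(ii) Suppose $D$ is bounded and $S^a$ and $S^b$ have disjoint closures. Then average willingness to pay for the actual subsidy is not point identified in any cell.*

Part (i) has no counterpart in binary choice, even with full support. Let $n=1$, fix a cell with index $x_0$, and set

$$
\tau(x)=x+\theta\sin^2\big(\pi(x-x_0)/\Delta\big)
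$$

for small $\theta>0$. Since $\tau(x+\Delta)=\tau(x)+\Delta$, the index $\tau\circ\xi$ and the demand $q\circ\tau^{-1}$ generate the same data. Integration by parts shows that they lower average willingness to pay in that cell by $\int_{x_0}^{x_0+\Delta}(\tau(x)-x)q'(x)\,dx>0$. Our results do not cover the intermediate case $n=2$.

### 3.2 Finitely Many Cells

Under Assumption Q, finitely many cells give bounds that can be computed by linear programming. Given cells $w_1,\dots,w_M$, write $s^z_m=s^z(w_m)$. Introduce unknown indices $x^z_m\in\mathbf R^n$ and unknown values $g^z_m$ of $G$. For all $m,m',z,z'$, impose

$$
\begin{aligned}
x^b_m&=x^a_m+\Delta,\\
g^{z'}_{m'}&\ge g^z_m+s^z_m\cdot(x^{z'}_{m'}-x^z_m),\\
\|x^{z'}_{m'}-x^z_m\|_\infty&\le L\,\|s^{z'}_{m'}-s^z_m\|_\infty .
\end{aligned}\tag{6}
$$

The second line expresses convexity, as in Afriat (1967) and Shi, Shum and Song (2018). It is linear in the unknowns because the slopes are observed. The third line bounds the slope of inverse demand. Let $I_M$ be the range of $g^b_1-g^a_1$ subject to (6).

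**Proposition 2.** *Let the conditions of Theorem 3(i) hold with $D$ bounded. Let $L$ be at least the Lipschitz constant of $q^{-1}$ on $S^a\cup S^b$ in the sup norm. Then $I_M$ contains the average willingness to pay for the actual subsidy in cell $w_1$. If $\xi(w_1),\xi(w_2),\dots$ is dense in $D$, then $I_M$ shrinks to this value as $M\to\infty$.*

The programs have $O(Mn)$ variables and $O(M^2n)$ constraints, and they involve no derivatives of the data.

## 4 Comparison to Traditional Parametric Models

Let $\varepsilon_i$ consist of differences of independent Type I extreme value shocks, let $C_i(t)=\gamma_it$, and let $p^b=0$. With $u_j=1-e^{-\gamma_ip^a_j}$, the switching map is

$$
\Phi_j(s)=s_j\,E\Big[\frac{1-u_j}{1-u\cdot s}\Big]. \tag{7}
$$

If $\gamma_i$ is constant, $D^2\Phi(e_k,e_l)$ is a combination of $e_k$ and $e_l$. Then $R=0$, and our theorems do not apply to the plain logit model. Heterogeneity in the price coefficient removes this degeneracy.

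**Proposition 3.** *In this logit model, let $n\ge4$ and $\gamma_i=\bar\gamma+\sigma\nu_i$, where $\bar\gamma>0$ and $\nu_i$ is bounded with mean zero and variance one. For almost every $(\sigma,p^a)$ with $0<\sigma<\bar\gamma/\|\nu_i\|_\infty$ and $p^a\in(0,\infty)^n$, Assumption R holds for every index satisfying Assumption V.*

This is the mixed logit model considered by Kamat and Norris, with a bounded coefficient in place of a normal one. If it generates the data and the index has full support, Theorem 2 applies. Every equivalent model satisfying Assumptions E, B and M then has an average willingness to pay within $d$ of the logit value.

## 5 Conclusion

We have given conditions under which two price vectors determine the welfare effect of a subsidy, exactly under quasilinear utility and up to the spacing of listed prices under heterogeneous income effects. The identifying variation comes from differences across cells that need not be measured in money. For the design of experiments, this suggests running one lottery in many dissimilar sites and recording which alternative each participant chooses, and not only whether the subsidy is used. Estimation rates and inference remain open.

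## Appendix: Proofs

### A.1 Preliminary Lemmas

Part (i) of the first lemma is standard; see McFadden (1981) and Hofbauer and Sandholm (2002).

**Lemma 1.** *Let $\eta$ have a regular density $f$, and define $G$ as in (2).*

*(i) The share function is $q=\nabla G$. It is smooth with positive definite Jacobian, and so is a diffeomorphism onto an open set. Its inverse is the gradient of the Legendre transform of $G$.*

*(ii) There is a linear map $g\mapsto k_g$ on $C_c^\infty(\mathbf R^n)$ such that $\int k_g=0$ and adding $k_g$ to $f$ adds $g$ to $G$, up to a constant. For small $|\theta|$, $f+\theta k_g$ is a regular density.*

*Proof.* (i) Ties have probability zero, so dominated convergence gives $q=\nabla G$. Each $q_j(x)$ is the integral of $f(\cdot-x)$ over a fixed cone, and so is smooth. The off-diagonal entries of $D^2G$ are nonpositive. Its $j$th row sums to $-\partial_j\mathrm{Prob}(\eta\le-x)$, which is positive. Thus $D^2G$ is strictly diagonally dominant with positive diagonal, and the remaining claims follow.

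(ii) Let $\bar\partial=\sum_j\partial_j$ and $k_g(y)=(-1)^{n+1}(\partial_1\cdots\partial_n\bar\partial g)(-y)$. Then $\int k_g=0$ and $\int_{y\le-x}k_g(y)\,dy=-\bar\partial g(x)$. Put

$$
H(x)=\int\max\{0,\ x_1+y_1,\dots,x_n+y_n\}\,k_g(y)\,dy.
$$

We have $\bar\partial H(x)=-\int_{y\le-x}k_g(y)\,dy=\bar\partial g(x)$. Both $H$ and $g$ vanish at $x-t(1,\dots,1)$ for large $t$, so $H=g$. Finally, $f$ is bounded away from zero on the support of $k_g$. ∎

**Lemma 2.** *Let $n\ge3$, let $S\subseteq\mathbf R^n$ be open and connected, and let $\Phi$ be smooth on $S$ and nondegenerate almost everywhere. Let $\Omega$ be smooth with positive definite Hessian, and let $h$ have a locally Lipschitz gradient. If both solve (4) almost everywhere, then $\nabla h=\alpha\nabla\Omega+\beta$ for constants $\alpha\in\mathbf R$ and $\beta\in\mathbf R^n$.*

*Proof.* Write $K=D^2h$, $T=D^3h$ and $K^0=D^2\Omega$. Derivatives are taken in the sense of distributions. This is legitimate because every identity below is linear in $h$ with smooth coefficients.

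Nondegeneracy is an open condition, so we first work on a neighborhood where it holds. Evaluating (4) on $(e_j,e_k)$ gives $K(e_j,e_k)=0$ for $j\neq k$. Thus $K$ is determined by the values $\kappa_j=K(e_j,e_j)$.

Next differentiate (4) along $e_l$ and evaluate the result on $(e_j,e_k)$. For $j\neq k$ and any $l$, this gives

$$
(\lambda_k-\lambda_j)\,T(e_j,e_k,e_l)=\kappa_kc^k_{jl}-\kappa_jc^j_{kl}. \tag{A.1}
$$

Let $j,k,l$ be distinct. Since $T$ is symmetric, (A.1) says that the points $(\lambda_j,\kappa_jc^j_{kl})$, $(\lambda_k,\kappa_kc^k_{lj})$ and $(\lambda_l,\kappa_lc^l_{jk})$ lie on one line. Hence

$$
R\kappa=0. \tag{A.2}
$$

We also have $\partial_{e_k}\kappa_j=T(e_j,e_j,e_k)+2\ell^j(\partial_{e_k}e_j)\kappa_j$. Taking $l=j$ in (A.1) therefore gives

$$
\partial_{e_k}\kappa_j=\Gamma_{jk}\kappa_j+\Lambda_{jk}\kappa_k,\qquad j\neq k. \tag{A.3}
$$

The positive vector $\kappa^0$ obtained from $K^0$ satisfies the same equations.

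If $n\ge4$, (A.2) and the rank condition imply that $\kappa$ is proportional to $\kappa^0$.

If $n=3$, both vectors are orthogonal to $r$. Their cross product $\pi=\kappa\times\kappa^0$ thus equals $\zeta r$ for a scalar function $\zeta$. Applying (A.3) to $\pi_1=\kappa_2\kappa^0_3-\kappa_3\kappa^0_2$ and its cyclic analogues gives

$$
\partial_{e_k}\pi_k=\sum_{j\ne k}(\Gamma_{jk}\pi_k-\Lambda_{jk}\pi_j).
$$

Substituting $\pi=\zeta r$ yields $d\zeta=\zeta\omega$. Then $0=d(d\zeta)=\zeta\,\omega\wedge\omega+\zeta\,d\omega=\zeta\,d\omega$. So $\zeta=0$, and $\kappa$ is again proportional to $\kappa^0$.

It follows that $K=\alpha K^0$ almost everywhere on $S$, where $\alpha=\mathrm{tr}(K(K^0)^{-1})/n$ is locally bounded. Symmetry of the third derivatives of $h$ and $\Omega$ gives, in standard coordinates,

$$
(\partial_l\alpha)K^0_{jk}=(\partial_k\alpha)K^0_{jl}.
$$

Multiplying by the $(j,k)$ entry of $(K^0)^{-1}$ and summing over $j$ and $k$ yields $n\,\partial_l\alpha=\partial_l\alpha$. So $\alpha$ is constant on the connected set $S$, and the lemma follows by integration. ∎

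### A.2 Proof of Proposition 1

Nondegeneracy at $q^b(x)$ depends only on the derivatives of orders two to five of $G^a$ and $G^b$ at $x$. Call this list the *jet* at $x$. Steps 1 and 2 concern arbitrary jets with positive definite Hessians.

*Step 1: nondegenerate jets are dense.* After a small perturbation, the eigenvalues are distinct. Definition N is invariant under linear changes of coordinates and translations. We may therefore assume that $x=0$, $q^b(0)=0$, $D^2G^b(0)=I$ and $D^2G^a(0)=\mathrm{diag}(\lambda)$. Use eigenvectors of unit length. Differentiating $\Phi\circ\nabla G^b=\nabla G^a$ twice gives, at the origin,

$$
c^j_{kl}=G^a_{jkl}-\lambda_jG^b_{jkl}. \tag{A.4}
$$

Suppose $n\ge4$. The matrix $R$ is linear in the third derivatives, so it suffices to find one choice of them with rank at least $n-1$. For a given triple, set $G^b_{jkl}=1$ and $G^a_{jkl}=\lambda_l$. The corresponding equation in $R\kappa=0$ becomes $\kappa_j=\kappa_k$. Do this for $(j,k,l)=(j,j+1,j+2)$ with $j\le n-2$, and for $(n-1,n,1)$. These are distinct sets because $n\geq4$. The resulting equations force all the $\kappa_j$ to be equal.

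Suppose $n=3$, and write $c^j=G^a_{123}-\lambda_jG^b_{123}$. After a small perturbation, $c^1$, $c^2$, $c^3$ and $G^b_{123}$ are all nonzero. Now add $\tau x_1^2x_2^2x_3/4$ to $G^a$. This changes $\Phi$ by $\tau\nabla(s_1^2s_2^2s_3/4)+O(|s|^5)$. Consequently:

- the eigenvalues and eigenvectors change by $O(|s|^3)$;
- $\Gamma$ and $\Lambda$ change by $O(|s|^2)$;
- each $c^j_{kl}$ with distinct indices changes by $\tau s_1s_2+O(|s|^3)$.

Hence $\omega$ changes by

$$
-\tau\Big(\frac{s_2\,ds_1}{c^1}+\frac{s_1\,ds_2}{c^2}\Big)+O(|s|^2).
$$

At the origin, $d\omega$ changes by $\tau(1/c^1-1/c^2)\,ds_1\wedge ds_2$. Since $c^1-c^2=(\lambda_2-\lambda_1)G^b_{123}\neq0$, we have $d\omega\ne0$ for all but at most one $\tau$.

*Step 2: degenerate jets satisfy a polynomial equation.* By implicit differentiation, derivatives of simple eigenvalues and of unit eigenvectors are rational functions of the jet, the eigenvalues and the eigenvectors. The degenerate jets therefore form a semialgebraic set, by the Tarski–Seidenberg theorem that projections of semialgebraic sets are semialgebraic (Bochnak, Coste and Roy, 1998). This set has empty interior by Step 1. It thus lies in the zero set of a nonzero polynomial $\Pi$, namely the product of the nonzero polynomials that define it.

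*Step 3: the taste density can move the jet in every direction.* Let $J_x(f)$ be the jet at $x$ when $\varepsilon_i$ has density $f$. It is linear in $f$. Let $\mu_z$ be the distribution of $C_i(p^z)$. By Lemma 1(ii), adding $k_g$ to $f$ adds $g*\mu_z$ to $G^z$, up to a constant.

We claim that $g\mapsto J_0(k_g)$ is onto the linear space of jets. Otherwise there are polynomials $P_a$ and $P_b$, not both zero, such that $P_a(\partial)\mu_a+P_b(\partial)\mu_b=0$ as distributions. The supports are disjoint, so each term vanishes. The Fourier transform of $\mu_z$ is nonzero near the origin, so $P_a=P_b=0$. This is a contradiction.

*Step 4: conclusion.* Choose a finite-dimensional space of functions $g$ that is mapped onto the space of jets. Perturbing any regular density by a suitable small $k_g$ from this space gives a regular density $f_1$ with $\Pi(J_0(f_1))\ne0$.

Let $f^*$ be the convolution of $f_1$ with a Gaussian density of small variance. It is regular, and $\Pi(J_0(f^*))\ne0$ because the derivatives of the share functions are bounded and continuous. Its share functions are real analytic. Hence $\Pi(J_x(f^*))\ne0$ for almost every $x\in\mathbf R^n$.

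For each such $x$, the polynomial $\theta\mapsto\Pi\big(J_x((1-\theta)f+\theta f^*)\big)$ is nonzero at $\theta=1$, so it has finitely many roots. By Fubini's theorem, for almost every $\theta$ the jet is nondegenerate at almost every $x$. Since $q^b$ is a diffeomorphism, Assumption R follows. ∎

### A.3 Proof of Theorem 1

Let $\Omega$ and $h$ be the Legendre transforms of $G^b$ in the true and the equivalent structure. By Lemma 1, both are smooth on $S^b$ with positive definite Hessians. Both solve (4), as shown in Section 2.5.1.

Lemma 2 gives $\nabla h=\alpha\nabla\Omega+\beta$ on $S^b$, and positive definiteness gives $\alpha>0$. Evaluating at $s^b(w)$ yields $\tilde\xi(w)=\alpha\xi(w)+\beta$. The second claim follows from $\tilde q^z(\tilde\xi(w))=q^z(\xi(w))$. ∎

### A.4 Proof of Theorem 2

*Part (i).* Take an equivalent structure $(\tilde\xi,\tilde\varepsilon,\tilde C)$. The transformation in the statement changes neither choices nor willingness to pay. By Theorem 1, we may thus assume that $\tilde\xi=\xi$ and $\tilde q^z=q^z$ on $\mathbf R^n$. The share of alternative $0$ is $\mathrm{Prob}(\eta^z_i\le-x)$, so $\eta_i^z$ and $\tilde\eta_i^z$ have the same distribution.

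Let $\varphi$ be the characteristic function of $\varepsilon_i$, and let $\psi$ be that of $-(C_i(t_1),\dots,C_i(t_N))$. Define $A^z:\mathbf R^n\to\mathbf R^N$ by $(A^zu)_k=\sum_{j:\,p^z_j=t_k}u_j$. By independence,

$$
\varphi(u)\,\psi(A^zu)=\tilde\varphi(u)\,\tilde\psi(A^zu),\qquad z\in\{a,b\}. \tag{A.5}
$$

All factors are nonzero near the origin. There, $\chi=\tilde\psi/\psi$ satisfies $\chi(A^au)=\chi(A^bu)$.

Let $A^+$ be a right inverse of $A^a$ that assigns the $k$th coordinate to one alternative with list price $t_k$. The subsidy moves each positive price to a strictly lower point of $\mathcal T$. Therefore $Q=A^bA^+$ is strictly triangular, and $Q^N=0$. For $y$ near the origin,

$$
\chi(y)=\chi(Qy)=\dots=\chi(Q^Ny)=1 .
$$

If the characteristic function of $\eta^a_i$ has no zeros, then neither do $\varphi,\tilde\varphi,\psi,\tilde\psi$, because $A^a$ is onto. The argument then applies to all $y$.

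If instead $C_i(t_N)$ has a finite exponential moment, so do all the $C_i(t_k)$, which lie in $[0,C_i(t_N)]$. Then $\psi$ is real analytic and its distribution is determined by its moments. Agreement of $\psi$ and $\tilde\psi$ near the origin gives equal moments, and so equal distributions.

In both cases $\tilde\psi=\psi$, and $\psi(A^au)\neq0$ on a dense set. By (A.5) and continuity, $\tilde\varphi=\varphi$. Independence gives the joint distribution, which determines choice probabilities at every $p\in\mathcal T^n$.

*Part (ii).* For each $j$ with $\delta_{ij}\ge0$, let $\rho_{ij}\in[0,p_j]$ solve $C_i(\rho_{ij})=\delta_{ij}$. We claim that

$$
B_i=\max_{j:\,\delta_{ij}\ge0}(\rho_{ij}-p'_j). \tag{A.6}
$$

Call the right side $t$. The alternative chosen at $p$ has $\rho_{ij}=p_j$, so $t\ge0$. At price $p'_j+t$, an alternative with $\delta_{ij}<0$ gives utility below $V_i$. One with $\delta_{ij}\ge0$ gives at most $V_i$, with equality for a maximizer in (A.6). Thus $t$ solves (3).

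The points $\underline\rho_{ij}$ and $\bar\rho_{ij}$ are equal or adjacent in $\mathcal T$, and $\rho_{ij}$ lies between them. Hence

$$
\underline B_i\le B_i\le\bar B_i\le\underline B_i+d .
$$

By part (i), the conditional distributions of $\underline B_i$ and $\bar B_i$ are the same in all equivalent structures. This proves the bounds.

For sharpness, let $\theta\in(0,\infty)$ and replace $C_i$ on each $[t_{k-1},t_k]$ by

$$
C_i(t_{k-1})+\big(C_i(t_k)-C_i(t_{k-1})\big)\Big(\frac{t-t_{k-1}}{t_k-t_{k-1}}\Big)^{\theta}.
$$

This preserves Assumptions E, B and M and leaves the data unchanged. Each $\rho_{ij}$ is continuous in $\theta$. It tends to $\underline\rho_{ij}$ as $\theta\to0$ and to $\bar\rho_{ij}$ as $\theta\to\infty$. By (A.6) and bounded convergence, average willingness to pay takes every value strictly between the two endpoints.

*Part (iii).* If $p'=0$ and $t\in\mathcal T$, then (A.6) shows that $B_i\le t$ if and only if $\bar B_i\le t$. ∎

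### A.5 Proof of Theorem 3

*Part (i).* By Theorem 1, an equivalent structure has index $\alpha\xi+\beta$, and for $x\in D$,

$$
\tilde q(\alpha x+\beta)=q(x),\qquad\tilde q(\alpha x+\beta+\Delta)=q(x+\Delta).
$$

Since $q$ is injective, overlap gives an $x$ such that both $x$ and $x+\Delta$ lie in $D$. For this $x$,

$$
\tilde q(\alpha x+\beta+\Delta)=q(x+\Delta)=\tilde q(\alpha x+\beta+\alpha\Delta).
$$

Injectivity of $\tilde q$ gives $\alpha=1$. Hence $\nabla\tilde G(\cdot+\beta)=\nabla G$ on $D\cup(D+\Delta)$. This set is open and connected, so $\tilde G(\cdot+\beta)-G$ is constant on it. All the claims follow.

*Part (ii).* The closures of $D$ and $D+\Delta$ are compact and disjoint. Choose $g\in C_c^\infty$ equal to zero near the first and to one near the second. Add $\theta k_g$ to the density of $\eta^a_i=\varepsilon_i-p^a$, with $\theta\ne0$ small, and keep the index. By Lemma 1(ii), the shares are unchanged in both arms. Average willingness to pay changes by $\theta$ in every cell. ∎

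### A.6 Proof of Proposition 2

The true indices and the true values of $G$ satisfy (6), which proves the first claim.

For the second, take any solution of (6) for each $M$, normalized so that $x_1^a=0$ and $g_1^a=0$. The constraints bound all variables uniformly. By a diagonal argument, every limit point of $g_1^b-g_1^a$ is attained by a solution of the infinite system. Fix such a solution and define the finite convex function

$$
h(s)=\sup_{m,z}\,(s\cdot x^z_m-g^z_m).
$$

By the second line of (6), the supremum at $s^z_m$ is attained by $(m,z)$. So $x^z_m$ is a subgradient of $h$ there.

By the third line and denseness, the map $s^z_m\mapsto x^z_m$ extends to a Lipschitz map on $S^a\cup S^b$. This extension is a continuous selection of subgradients on an open set, and so equals $\nabla h$. The first line gives $\nabla h=(\nabla h)\circ\Phi+\Delta$ on $S^b$. Therefore

$$
D\Phi^{\top}\nabla h=\nabla(h\circ\Phi+\Delta\cdot\Phi).
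$$

The Jacobian of the left side is thus symmetric almost everywhere, which is (4).

Let $\Omega$ be the Legendre transform of $G$. It satisfies the same relation on $S^b$. Lemma 2 gives $\nabla h=\alpha\nabla\Omega+\beta$ on $S^b$, and hence $\nabla h=\alpha\nabla\Omega+\beta+(\alpha-1)\Delta$ on $S^a$. Overlap forces $\alpha=1$. So $h(s)-\Omega(s)-\beta\cdot s$ is constant on the connected set $S^a\cup S^b$.

Finally, $g^z_m=s^z_m\cdot\nabla h(s^z_m)-h(s^z_m)$. This differs from $G(q^{-1}(s^z_m))$ by a constant that does not depend on $(m,z)$. Thus $g^b_1-g^a_1$ equals the true value. ∎

### A.7 Proof of Proposition 3

*Step 1: one nondegenerate point suffices.* Regard (4) and its first derivatives at a point as a linear system in symmetric tensors $(K,T)$. When the eigenvalues are distinct, (A.1) shows that its solutions are parameterized by $\kappa\in\ker R$ and the $n$ free values $T(e_j,e_j,e_j)$. Nondegeneracy thus means that the discriminant of $D\Phi$ is nonzero and that the solution space has dimension at most $n+1$. This is the nonvanishing of a polynomial in $(D\Phi,D^2\Phi)$.

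The map (7) is real analytic on $\{\sum_j|s_j|<1\}$. It is therefore enough to find one nondegenerate point in the open simplex.

*Step 2: expansion at $s=0$.* Write $p=p^a$, and discard the null set on which two prices coincide. Let

$$
m_j=E[1-u_j],\qquad F_{jk}=E[(1-u_j)u_k],\qquad F_{jkl}=E[(1-u_j)u_ku_l].
$$

Then

$$
\Phi_j(s)=s_j\Big(m_j+\sum_kF_{jk}s_k+\sum_{k,l}F_{jkl}s_ks_l+\cdots\Big).
$$

The matrix $D\Phi(0)=\mathrm{diag}(m)$ has distinct eigenvalues. Take $e_j(0)$ to be the coordinate vector $\iota_j$, and let $j,k,l$ be distinct.

On the hyperplane $s_j=0$, the function $\Phi_j$ vanishes, $e_k$ and $e_l$ are tangent to the hyperplane, and $\ell^j$ is proportional to $ds_j$. So $c^j_{kl}=0$ there.

On the $s_j$ axis we may take $e_j=\iota_j$ and $e_k=\iota_k+b_k\iota_j$ for $k\neq j$, where $b_k=s_jF_{jk}/(m_k-m_j)+O(s_j^2)$. Then $\ell^j=ds_j-\sum_{k\neq j}b_k\,ds_k$. Together these facts give $c^j_{kl}=X^j_{kl}\,s_j+O(|s|^2)$, where

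$$
X^j_{kl}=2F_{jkl}-F_{jk}\frac{F_{jl}-F_{kl}}{m_j-m_k}-F_{jl}\frac{F_{jk}-F_{lk}}{m_j-m_l}.
$$

At $s=t(1,\dots,1)$ we thus have $R=tR_0+O(t^2)$, where $R_0$ has entries $(m_k-m_l)X^j_{kl}$. It suffices to show that $R_0$ has rank at least $n-1$.

*Step 3: a nonzero minor.* As $\sigma\to0$, we have $\mathrm{Cov}(u_j,u_k)=\sigma^2p_jp_km_jm_k+O(\sigma^3)$, and third central moments are $O(\sigma^3)$. Substitution gives

$$
\frac{X^j_{kl}}{\sigma^2m_jm_km_l}=2p_kp_l+p_l(1-m_k)\frac{p_j-p_k}{m_j-m_k}+p_k(1-m_l)\frac{p_j-p_l}{m_j-m_l}+O(\sigma).
$$

Take $p_j=j\log2/\bar\gamma$ for $j\le4$, so that $m_j\to2^{-j}$. In the limit, the rows of $R_0/\sigma^2$ for the triples $123$, $124$ and $234$ are, in the first four columns, nonzero multiples of

$$
(-19,\,63,\,-44,\,0),\qquad(-93,\,245,\,0,\,-152),\qquad(0,\,-17,\,57,\,-40).
$$

The determinant of columns $1,3,4$ is $-936$.

The corresponding minor of $R_0$ is therefore a nonzero analytic function of $(\sigma,p_1,\dots,p_4)$ on the connected region where $0<p_1<\dots<p_4$. For almost every $(\sigma,p)$, it is nonzero for every set of four alternatives listed in increasing order of price.

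Relabel so that prices increase, and apply this to $\{1,2,3,k\}$ for each $k\ge4$. A vector in $\ker R_0$ whose second coordinate is zero must then vanish. Hence $R_0$ has rank at least $n-1$. ∎
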